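# Efficient Counterfactual Learning from an Unknown Adaptive Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a policy be evaluated efficiently from bandit logs when the logging algorithm is unknown and never stops learning? We construct an inverse probability weighting estimator that is $\sqrt T$-consistent under every algorithm with a positive exploration floor, provided $\alpha+\beta>d/2$. Here $\alpha\ge0$ and $\beta>0$ are the smoothness of the logging policies and of the mean rewards, and $d$ is the covering dimension of the contexts. The threshold cannot be lowered even for i.i.d. data, and the context distribution is otherwise arbitrary. The estimator attains the semiparametric efficiency bound when the logging policy converges. Without convergence it still gives valid confidence intervals and, under a mild continuity condition, is as precise as a doubly robust oracle that knows all propensities and mean rewards.

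## 1 Introduction

Recommendation and advertising systems retrain on the feedback they collect. Their logs are therefore dependent, and their choice probabilities may drift forever. Often these probabilities are not recorded. An analyst who wants the value of a new policy then sees only contexts, actions and rewards.

Narita, Yasui and Yata (2019), henceforth NYY, build on Hirano, Imbens and Ridder (2003) to show that weighting by an *estimated* propensity score attains the efficiency bound. They fix the number of batches and treat each batch's policy as nonrandom, which makes the log i.i.d. They also rely on high-level regularity conditions for the estimated score.

**Method.** We remove the i.i.d. approximation and replace the regularity conditions by a sharp smoothness threshold. Later work has addressed these two issues separately.

For adaptive logs, methods that tolerate nonconvergent policies typically use known propensities (Hadad et al. 2021; Bibaut et al. 2021; Leiner et al. 2026). Deshpande et al. (2018) and Shen et al. (2026) do without them in linear reward models, the latter under a stability condition. The closest nonparametric result is due to Kato, Yasui and McAlinn (2020). Their doubly robust estimator needs a convergent logging policy and a product-rate condition, which at minimax regression rates reads $\alpha\beta>d^2/4$. They leave open how weighting by an estimated score behaves under dependence.

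For i.i.d. data, Robins et al. (2009, Theorem 3.1) show that uniform $\sqrt T$-consistency over Hölder balls on $[0,1]^d$ is impossible when $\alpha+\beta<d/2$. Liu et al. (2017) attain efficiency for $\alpha+\beta>d/2$, using higher-order U-statistics and a context density bounded above and below. The growth conditions in a recent analysis of sieve imputation, an implicit weighting method, amount to $\alpha+\beta>d$ (Han and Ding 2026).

> **Theoretical Result 1.** Under $\alpha+\beta>d/2$, one weighting estimator is $\sqrt T$-consistent uniformly over unknown adaptive algorithms and over context distributions. It is efficient when the logging policy converges.

Thus adaptivity does not move the threshold. To our knowledge, dispensing with all density conditions at this threshold is new even for i.i.d. data. The weights never use the rewards and take $T\operatorname{polylog}T$ operations to compute.

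> **Theoretical Result 2.** Whatever the algorithm does, the estimator's asymptotic variance is at most that of the oracle doubly robust estimator, and it can be strictly smaller.

Part of the gain comes from pooling nearby rounds. For stable designs, pooling *all* rounds gives a still lower variance (Li and Owen 2023; Shen et al. 2026). We show that this has a price.

> **Theoretical Result 3.** If $\alpha<d/2$, an estimator that pools efficiently under every fixed two-batch design loses $\sqrt T$-consistency under some adaptive one.

Our construction borrows several ideas. Predictable balancing weights go back to Deshpande et al. (2018). We run gradient descent on the Riesz regression loss (Chernozhukov et al. 2021) and use the telescoping property of constant steps (Gibbs and Candès 2021). The correction step is a randomized Kaczmarz iteration (Strohmer and Vershynin 2009), and the trimming step adapts Dunagan and Vempala (2004). Reducing bias to a product of two projection errors follows Robins et al. (2008) and Newey and Robins (2018).

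We add two devices. An alternating sequence of corrections achieves this product even though each logging policy is used only once. A multiscale partition removes the density conditions.

## 2 Setup

### 2.1 Data Generating Process

The actions are $a=0,\dots,m$. In round $t=1,\dots,T$, a context $X_t\in\mathcal X\subset[0,1)^k$ and potential rewards $Y_t(\cdot)$ are drawn from a fixed distribution, the *environment*, independently of the history $\mathcal F_{t-1}$. Write $P$ for the law of $X_t$. The action indicators $D_{ta}$ satisfy
$$\Pr(D_{ta}=1\mid\mathcal F_{t-1},X_t,Y_t(\cdot))=p_{ta}(X_t),$$
where the *logging policy* $p_t(\cdot)$ is any $\mathcal F_{t-1}$-measurable random function. The rule producing $p_t$ is the *algorithm*, and it may depend on $T$. We observe $X_t$, $D_t$ and $Y_t=\sum_aD_{ta}Y_t(a)$, but not $p_t$.

**Example 1 (Nonrandom batches).** Shuffling NYY's log gives i.i.d. data whose context includes the batch label. This is the case of constant $p_t$.

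**Example 2 (Greedy with exploration).** Any learner, refitted after every round, picks an action. With a fixed probability, a uniform draw overrides it. The policies may be discontinuous and need not converge.

**Example 3 (Softmax).** Here $p_{ta}(x)\propto\exp s_{ta}(x)$, where the fitted scores $s_{ta}$ move arbitrarily within a Hölder ball.

### 2.2 Parameters of Interest

Let $\mu_a(x)$ and $\sigma_a^2(x)$ be the mean and variance of $Y(a)$ given $X=x$. For a known measurable $\pi(a|x)\in[-1,1]$, the target is
$$V^\pi=\mathbb E[\theta(X)],\qquad \theta(x)=\sum_a\pi(a|x)\mu_a(x).$$
Negative values of $\pi$ accommodate treatment effects. Under i.i.d. sampling from a policy $p$, the semiparametric efficiency bound is (Hahn 1998; NYY, Lemma 1)
$$\Omega(p)=\sum_a\int\frac{g_a}{p_a}\,dP+\mathbb V[\theta(X)],\qquad g_a(x)=\pi(a|x)^2\sigma_a^2(x).$$

## 3 Efficient Value Estimation

Section 3.2 defines a *main block* $\mathcal M$ of $N=T-o(T)$ consecutive rounds. It also defines $\mathcal F_{t-1}$-measurable functions $w_{ta}$ that serve as estimated inverse propensities. Our estimator is
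$$\hat V^\pi=\frac1N\sum_{t=1}^T\sum_aY_tD_{ta}\,\pi(a|X_t)\,w_{ta}(X_t).$$
If $\sum_a\pi(a|x)\equiv1$, let $\hat V^\pi_{SN}$ be $\hat V^\pi$ divided by the same expression with every $Y_t$ replaced by one.

Fix $C_0\ge1$. For $s>0$, call a function *$s$-smooth* if it extends to $[0,1]^k$ with Hölder-$s$ norm at most $C_0$. Being $0$-smooth is no restriction.

**Assumption 1.** For some $\epsilon>0$, $p_{ta}(x)\ge\epsilon$ for all $t,a,x$.

**Assumption 2.** For some $d\in(0,k]$ and all $i\ge0$, the set $\mathcal X$ meets at most $C_02^{id}$ dyadic cubes of side $2^{-i}$.

This always holds with $d=k$. Coordinates with finitely many values, such as a batch label, do not add to $d$.

**Assumption 3.** Each $p_{ta}$ is $\alpha$-smooth, each $\mu_a$ is $\beta$-smooth, and $\sigma_a^2\le C_0$. Here $\alpha\ge0$, $\beta>0$ and $\alpha+\beta>d/2$.

The weights have one tuning constant $\delta>0$. Throughout, it is small enough that
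$$(1-\delta)\min\{1,(\alpha+\beta)/d\}>1/2.\tag{1}$$
The weights do not otherwise depend on $\alpha,\beta,d,\epsilon$ or $C_0$.

We say that the algorithm *stabilizes* if there are fixed $0=\kappa_0<\dots<\kappa_B=1$ and fixed nonrandom policies $p^{(b)}$ such that
$$\frac1T\sum_{b=1}^B\ \sum_{\kappa_{b-1}T<t\le\kappa_bT}\mathbb E\|p_t-p^{(b)}\|_{L^2(P)}^2\to0.$$
No rate is required. In this case put $\Omega_\infty=\sum_b(\kappa_b-\kappa_{b-1})\Omega(p^{(b)})$. This is NYY's bound, with the batch counted as a context. For $B=1$ it is the efficiency bound at the limiting policy.

**Theorem 1 (Efficient Estimators).** *Let Assumptions 1–3 hold.*

1. *There is an event $\mathcal E$, determined before the main block, with $\Pr(\mathcal E)\to1$, such that*
$$\psi_t=1_{\mathcal E}\Big\{\sum_aD_{ta}\pi(a|X_t)w_{ta}(X_t)\big(Y_t-\mu_a(X_t)\big)+\theta(X_t)-V^\pi\Big\},\qquad t\in\mathcal M,$$
*are martingale differences with $\mathbb E\psi_t^2\le C$, and*
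$$\sqrt N(\hat V^\pi-V^\pi)=N^{-1/2}\sum_{t\in\mathcal M}\psi_t+o_p(1).\tag{2}$$
*This holds uniformly over $\pi$ and over all environments and algorithms satisfying the assumptions with the same constants.*
2. *For a fixed environment and $\pi$, if the algorithm stabilizes, then $\sqrt T(\hat V^\pi-V^\pi)\rightsquigarrow\mathcal N(0,\Omega_\infty)$.*

*Both parts also hold for $\hat V^\pi_{SN}$.*

The proofs are in the appendices.

### 3.1 Inefficient Value Estimation

An analyst who knew $p_t$ could use the true-score estimator $\tilde V^\pi=T^{-1}\sum_{t,a}Y_tD_{ta}\pi(a|X_t)/p_{ta}(X_t)$. One who also knew $\mu$ could use
$$\tilde V^\pi_{DR}=\frac1T\sum_t\Big\{\theta(X_t)+\sum_a\frac{D_{ta}\pi(a|X_t)}{p_{ta}(X_t)}\big(Y_t-\mu_a(X_t)\big)\Big\}.$$

We compare these with $\Omega_T=N^{-1}\sum_{t\in\mathcal M}\mathbb E\psi_t^2$, the variance of the leading term in (2). Cut $\mathcal M$ into any nonrandom windows of at most $T/\log^4T$ consecutive rounds. Let $\bar p_t$ be the average logging policy over the window containing $t$. The estimator does not depend on these windows.

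**Theorem 2 (Inefficient Estimators).** *Fix an environment and $\pi$ such that each $g_a$ is continuous $P$-almost everywhere. Under Assumptions 1–3, every algorithm satisfies*
$$\Omega_T=\frac1N\sum_{t\in\mathcal M}\mathbb E\Big[\Omega(\bar p_t)-1_{\mathcal E}\sum_a\int g_a\bar p_{ta}\Big(w_{ta}-\frac1{\bar p_{ta}}\Big)^2dP\Big]+o(1).\tag{3}$$
*In particular, $\Omega_T\le T\,\mathbb V[\tilde V^\pi_{DR}]+o(1)\le T\,\mathbb V[\tilde V^\pi]+o(1)$.*

For example, take a constant context and $\pi(1)=1$, and let $p_{t1}$ alternate between $0.1$ and $0.9$. The oracle's asymptotic variance is $50\sigma_1^2/9$. Windows of length two give $\Omega_T\le2\sigma_1^2+o(1)$.

Could another estimator use the whole log as its window? Take $d=k$, uniform contexts, two actions, $\pi(1|x)=1$, $\pi(0|x)=0$ and $Y(0)=0$. Let $Y(1)$ be a fair sign independent of $X$, so $V^\pi=0$. A *schedule* uses $p_{t1}=1/2$ for $t\le T/2$, and afterwards a fixed $\alpha$-smooth policy with $p_{t1}=q\in[1/2,3/4]$. Its pooled propensity is $\bar q=(1/2+q)/2$.

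**Theorem 3 (Full Pooling).** *Let $\alpha<d/2$. Suppose that an estimator $\check V$, which may even use the realized policies $p_1,\dots,p_T$, has under every schedule the pooled efficient expansion*
$$\sqrt T\,\check V=T^{-1/2}\sum_tD_{t1}Y_t/\bar q(X_t)+o_p(1).\tag{4}$$
*Then there is a two-batch algorithm with $\alpha$-smooth policies and $\sup_{t,x}|p_{t1}(x)-1/2|\to0$ under which $\sqrt T\,\check V\to\infty$ in probability.*

Under that same algorithm, Theorem 1 gives $\sqrt T\,\hat V^\pi\rightsquigarrow\mathcal N(0,2)$.

### 3.2 How to Estimate the Weights?

Actions are treated separately, so we drop the index $a$. Set
$$\ell=\log T,\quad n=\lfloor T/\ell\rfloor,\quad M=T^{1-\delta},\quad \eta=\ell^3/T,\quad J=k+\lceil3/\delta\rceil.$$
The first $n$ rounds form the *pilot*. The next $N=T-(2J+2)n$ rounds form $\mathcal M$. The rest form $2J+1$ *correction blocks* of length $n$.

Let $\tilde x$ and $\tilde\pi(x)$ be $x$ and $\pi(a|x)$ rounded down to multiples of $1/T$. For $0\le j\le J$, the feature vector $\phi_j(x)$ lists all monomials in $\tilde x$ of degree at most $(j+1)k$, together with their products with $\tilde\pi(x)$. Write $\phi=\phi_J$.

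**Step 1: Build cells.** Let $I=\lceil\ell^2\rceil$. Split the pilot contexts into $I+1$ subsamples of size $n'=\lfloor n/(I+1)\rfloor$, one for each level $i=I,I-1,\dots,0$. Process the levels in that order.

At level $i$, let $\hat P$ be the subsample's empirical law and put $\Gamma(A)=\int_A\phi\phi'\,d\hat P$. For each dyadic cube $Q$ of side $2^{-i}$, start from the set $A$ of points of $Q\cap\mathcal X$ that are not yet in a cell. Compute
$$A^-=\{x\in A:\ \phi(x)\phi(x)'\preceq\tfrac M2\Gamma(A)\}.$$
If $\Gamma(A^-)\succeq\frac12\Gamma(A)$, stop and declare $A^-$ a *cell*, unless it is empty. Otherwise replace $A$ by $A^-$ and repeat.

Let $U$ be the union of the cells. Let $\mathcal H_j$ consist of the functions that vanish off $U$ and are linear in $\phi_j$ on each cell. Define $\langle u,v\rangle_*=\sum_S\int_Suv\,d\hat P$, where each cell $S$ uses the subsample of its own level. Let $K_j$ be the reproducing kernel of $\mathcal H_j$ for this inner product.

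**Step 2: Track the inverse propensity.** Start the main block at $w=0$ and update
$$w_{t+1}=w_t+\eta\{1-D_tw_t(X_t)\}K_0(X_t,\cdot).\tag{5}$$
Call the result of the last update $w_{\rm end}$. The remaining imbalance is the linear functional
$$\nu_0(v)=\sum_{t\in\mathcal M}1_U(X_t)\{1-D_tw_t(X_t)\}v(X_t).$$

**Step 3: Correct the imbalance.** Given a linear functional $\lambda$ and a choice of $z_t=D_t$ or $z_t=1$, the routine $\mathrm{Match}_j(\lambda;z)$ uses the next unused correction block. It starts from the $r\in\mathcal H_j$ with $\langle r,v\rangle_*=\lambda(v)$ for all $v\in\mathcal H_j$. In each round it sets
$$u_t=\eta r,\qquad\text{then}\qquad r\leftarrow r-z_tu_t(X_t)K_j(X_t,\cdot).$$
It returns the functional $v\mapsto\sum_tz_tu_t(X_t)v(X_t)$.

Compute $\rho_0=\nu_0-\mathrm{Match}_0(\nu_0;D)$. Then, for $j=1,\dots,J$, compute
$$\nu_j=\mathrm{Match}_j(\rho_{j-1};1),\qquad \rho_j=\nu_j-\mathrm{Match}_j(\nu_j;D).$$
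Set $w_t=u_t$ in the blocks run with $z=D$. Set $w_t=0$ in the other correction blocks and in the pilot.

There is one safeguard. Let $\mathcal G$ be the event that $\rho_0$ has norm at most $T/\ell^2$ as a functional on $(\mathcal H_1,\|\cdot\|_*)$. If $\mathcal G$ fails, set $w_t=0$ in the last $2J$ blocks.

Why alternate? Multiplying a polynomial weight by the unknown $p_t$ raises its degree, so it creates an imbalance in higher-degree polynomials. A block with $z=1$ copies that imbalance without involving any logging policy. The next block cancels the copy and leaves a smaller imbalance of still higher degree.

Only cubes containing pilot points can produce cells, and each update affects one cell. For fixed $k,m,\delta$, the cost is therefore $T\operatorname{polylog}T$ arithmetic operations.

## 4 Estimating Asymptotic Variance

Partition the contexts into dyadic cubes of side $2^{-\lceil\log_2\ell\rceil}$. On each cube, let $\hat\mu_a$ be the average pilot reward from action $a$, or zero if there is none. Obtain $\hat\psi_t$ from $\psi_t$ by dropping $1_{\mathcal E}$ and substituting $\hat\mu$ and $\hat V^\pi$ for $\mu$ and $V^\pi$, including inside $\theta$. Put $\hat\Omega=N^{-1}\sum_{t\in\mathcal M}\hat\psi_t^2$.

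Without stabilization, the leading term in (2) need not be asymptotically normal. We then use the normal mixture boundary of Robbins (1970), in the self-normalized form of de la Peña, Klass and Lai (2004).

**Theorem 4 (Confidence Intervals).** *Let Assumptions 1–3 hold, and let $|Y(a)|\le C_0$.*

1. *In the setting of Theorem 1(2), $\hat\Omega\to_p\Omega_\infty$. Hence Wald intervals are asymptotically exact if $\Omega_\infty>0$.*
2. *For fixed $c>0$ and $\gamma\in(0,1)$, the interval*
$$\hat V^\pi\pm\sqrt{\frac{\hat\Omega+c}{N}\log\frac{\hat\Omega+c}{c\gamma^2}}$$
*has length $O_p(T^{-1/2})$ and asymptotic coverage at least $1-\gamma$, uniformly over environments and algorithms.*

## 5 Conclusion

Weighting by estimated propensities remains $\sqrt T$-consistent when the logging algorithm is unknown and fully adaptive, and it is efficient when the logging policy converges. The smoothness threshold is the same as for i.i.d. data.

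The results are asymptotic, and we have not tested the estimator on data. Its constants grow quickly with $k$ and $1/\delta$, and its weights can be negative. We do not cover vanishing exploration, which some methods with known propensities allow. Nor do we cover the boundary $\alpha+\beta=d/2$, where Liu et al. (2017) obtain $\sqrt T$-consistency for i.i.d. data.

# Appendices

## A Properties of the Cells and Weights

Throughout, $T$ is large and $C$ depends only on $k,m,d,\alpha,\beta,\delta,\epsilon,C_0$. We may assume $\alpha,\beta\le k$, since capping them at $k$ preserves (1). Note that $\eta M=\ell^3T^{-\delta}\to0$.

Unstarred norms and inner products are those of $L^2(P)$. A subscript $S$ restricts them to the cell $S$. On each cell, $h$ denotes the side of the cube that produced it.

**Lemma 1 (Cells).** *Every $v\in\mathcal H_J$ satisfies $\sup_Sv^2\le M\|v\|_{*,S}^2$. Hence $\|\cdot\|_*$ is a norm and $K_j(x,x)\le M$. With probability tending to one, uniformly in $P$ and $\pi$:*

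*(a) $\frac12\|v\|_{*,S}^2\le\|v\|_S^2\le2\|v\|_{*,S}^2$ for all cells $S$ and all $v\in\mathcal H_J$.*

*(b) $P(U^c)\le C\ell/M$, and $P(S)\le C\ell/M$ for each cell of level below $I$.*

*(c) $\int_Uh^s\,dP\le C_s\ell^3M^{-\min(1,s/d)}$ for each $s>0$.*

*Proof.* The stopping rule gives $\phi\phi'\preceq M\Gamma(S)$ on $S$. This is the first claim.

*Number of trimming steps.* Multiplying $\Gamma(A)$ by $n'T^{2(J+1)k+2}$ gives a positive semidefinite integer matrix of bounded dimension, with entries at most $T^C$ in absolute value. The product of its nonzero eigenvalues is, up to sign, a coefficient of its characteristic polynomial. It therefore lies in $[1,T^C]$. In a nonterminal step, $\Gamma(A^-)\preceq\Gamma(A)$ but $\Gamma(A^-)\not\succeq\Gamma(A)/2$. So either the rank falls or this product is at least halved. There are thus at most $C\ell$ steps.

For subsample points in $A$, $\phi$ lies in the range of $\Gamma(A)$. Such a point is removed only if $\phi'\Gamma(A)^+\phi>M/2$. Since $\int_A\phi'\Gamma(A)^+\phi\,d\hat P\le\dim\phi$, each step removes $\hat P$-mass at most $C/M$. The part of $Q$ left uncovered therefore has $\hat P$-mass at most $C\ell/M$.

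*Passing from $\hat P$ to $P$.* Condition on the subsamples of the earlier levels. There are at most $T^C$ possible Gram matrices. Each set arising at the current level is determined by a cube and at most $C\ell$ such matrices. Hence there are at most $\exp(C\ell^2)$ candidate sets. We may apply Bernstein's inequality with failure probability $2e^{-\ell^3}$ to all candidates, at all levels.

First, every candidate uncovered set $A$ satisfies $P(A)\le2\hat P(A)+C\ell^3/n'$. So the uncovered part of each cube has $P$-mass at most $C\ell/M$. Level $0$ gives the bound on $P(U^c)$. A cell of level below $I$ lies in the uncovered parts of $2^k$ child cubes. This proves (b).

Second, take a candidate set $S$ and a candidate matrix $H$ with $\phi\phi'\preceq MH$ on $S$. Put $e=(H^+)^{1/2}\phi1_S$, so that $|e|^2\le M$. Each entry of $ee'$ is bounded by $M$ and has second moment at most $M\int|e|^2dP$. Because $M\ell^3/n'\to0$, Bernstein's inequality gives
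$$\Big\|\int ee'\,d(\hat P-P)\Big\|\le o(1)\Big(1+\int|e|^2dP\Big).$$
For an actual cell and $H=\Gamma(S)$, the matrix $\int ee'\,d\hat P$ is the projection onto the range of $H$. Taking traces gives $\int|e|^2dP\le C$, so the left side is $o(1)$. Any $v=b'\phi$ equals $(H^{1/2}b)'e$ on $S$. This proves (a).

Finally, by Assumption 2, the cells of level $i<I$ have total mass at most $\min(1,C2^{id}\ell/M)$. With $b=\min(1,s/d)$, this is at most $(C2^{id}\ell/M)^b$. Level $i$ thus contributes at most $C\ell M^{-b}$ to $\int_Uh^sdP$. Level $I$ contributes at most $2^{-Is}$. Summing gives (c). ∎

Let $\mathcal E$ be the event that (a)–(c) hold for every action. On $\mathcal E$, (b), (c) and Markov's inequality give
$$P(U^c)+P\{x\in U:h(x)>1/(2\ell)\}\to0.\tag{6}$$
All moment bounds on the weights below are conditional on the pilot and hold uniformly on $\mathcal E$. We use (a) without further comment.

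**Lemma 2 (Main Block).** *For each cell, $\mathbb E\|w_t\|_S^2\le CP(S)$ for $t\in\mathcal M$, and likewise for $w_{\rm end}$. Moreover:*

*(a) $\big|\sum_{t\in\mathcal M}\mathbb E\langle1-p_tw_t,w_t\rangle_S\big|\le o(T)P(S)$, uniformly in $S$.*

*(b) $\mathbb E\|w_t-w_{t'}\|^2\to0$, uniformly over $t,t'\in\mathcal M$ with $|t-t'|\le T/\ell^4$.*

*(c) $\max_{t\in\mathcal M}\sup_xw_t(x)^2=o_p(T)$.*

*Proof.* Let $u\in\mathcal H_0$ depend only on the pilot. Expanding the square in (5) gives
$$\mathbb E\big[\|w_{t+1}-u\|_{*,S}^2\mid\mathcal F_{t-1}\big]=\|w_t-u\|_{*,S}^2+2\eta\langle1-p_tw_t,w_t-u\rangle_S+\eta\zeta_t,\tag{7}$$
where $0\le\zeta_t\le2\eta M\{P(S)+\|w_t\|_S^2\}$. Since $p_t\ge\epsilon$,
$$2\langle1-p_tw_t,w_t-u\rangle_S\le-\epsilon\|w_t-u\|_S^2+\epsilon^{-1}\|1-p_tu\|_S^2.\tag{8}$$
Taking $u=0$ yields
$$\mathbb E\big[\|w_{t+1}\|_{*,S}^2\mid\mathcal F_{t-1}\big]\le(1-\eta\epsilon/4)\|w_t\|_{*,S}^2+C\eta P(S).\tag{9}$$
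The first claim follows by induction.

Summing (7) with $u=0$ bounds the left side of (a) by $C(\eta^{-1}+T\eta M)P(S)$.

Each increment in (5) has a conditional mean of norm at most $C\eta(1+\|w_t\|)$. Its expected squared norm is at most $C\eta^2M$. Separating drift from martingale bounds the expectation in (b) by $C\eta^2(|t-t'|^2+M|t-t'|)=o(1)$.

By (9), $\|w_t\|_*^2+C\eta(T-t)$ is a nonnegative supermartingale, so its maximum is $O_p(\eta T)$. Lemma 1 then bounds the maximum in (c) by $O_p(M\eta T)$. ∎

For the correction blocks, fix a cell $S$. For a linear functional $\lambda$, write
$$|\lambda|_{j,S}=\sup\{\lambda(v):v\in\mathcal H_j,\ v=0\text{ off }S,\ \|v\|_*\le1\}.$$
Call $\lambda$ a *$j$-sum* if
$$\lambda(v)=\sum_t\{b_t(X_t)+D_tc_t(X_t)\}v(X_t)$$
for some $\mathcal F_{t-1}$-measurable $b_t,c_t\in\mathcal H_j$. With $e_t^2=\mathbb E(\|b_t\|_S^2+\|c_t\|_S^2)$, say that it has *size $y$* on $S$ if
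$$\sum_te_t\le Cy,\qquad\sum_te_t^2\le C\eta y^2.$$
Its *compensator* is the function $\dot\lambda=\sum_t(b_t+p_tc_t)$. If $v$ depends only on the pilot, then $\lambda(v)-\langle\dot\lambda,v\rangle$ is a sum of martingale differences.

Let $\Pi_j$ be the $L^2(P)$ projection onto $\mathcal H_j$, which acts cell by cell. Put $\tau=h^{\min(\alpha,1)}+\sqrt{\eta M}\le2$.

**Lemma 3 (Correction Blocks).**

*(a) Suppose that $\lambda$ is determined before the block and $\mathbb E|\lambda|_{j,S}^2\le y^2$. Then $\lambda'=\mathrm{Match}_j(\lambda;z)$ is a $j$-sum of size $y$, and $\mathbb E|\lambda-\lambda'|_{j,S}^2\le Cy^2/T^2$.*

*(b) Suppose that $j<J$, that $\rho$ is a $j$-sum of size $y$, and that $\mathbb E|\rho|_{j,S}^2\le Cy^2/T^2$. Then $\mathbb E|\rho|_{j+1,S}^2\le C\tau^2y^2$.*

*Proof.* (a) Since $\eta K_j(x,x)\le1$, an update lowers $\|r\|_{*,S}^2$ by at least $\eta z_tr(X_t)^21_S(X_t)$. The conditional mean of this amount is at least $(\eta\epsilon/2)\|r\|_{*,S}^2$. After $i$ updates, therefore,
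$$\mathbb E\|r\|_{*,S}^2\le(1-\eta\epsilon/2)^iy^2.$$
As $u_t=\eta r$, summing geometric series gives both size bounds. The final $r$ represents $\lambda-\lambda'$ on $\mathcal H_j$, and $\eta n\sim\ell^2$ gives the last bound.

(b) Let $\xi(v)=\rho(v)-\langle\dot\rho,v\rangle$. Its representer in $\mathcal H_{j+1}$, restricted to $S$, is the sum of the conditionally centered terms
$$\{b_t(X_t)+D_tc_t(X_t)\}1_S(X_t)K_{j+1}(X_t,\cdot).$$
The centered terms are orthogonal, so $\mathbb E|\xi|_{j+1,S}^2\le2M\sum_te_t^2\le C\eta My^2$.

For $v\in\mathcal H_{j+1}$ supported on $S$, put $v^\perp=v-\Pi_jv$. Then
$$\rho(v)=\rho(\Pi_jv)+\langle\dot\rho-\Pi_j\dot\rho,v^\perp\rangle+\xi(v^\perp).$$
On $S$, each $p_t$ is within $Ch^{\min(\alpha,1)}$ of a constant. Hence $\|\dot\rho-\Pi_j\dot\rho\|_S\le Ch^{\min(\alpha,1)}\sum_t\|c_t\|_S$. Take the supremum over $v$, apply Minkowski's inequality, and use $1/T\le\tau$. ∎

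## B Proofs

*Proof of Theorem 1.* Let $f_a=\pi(a|\cdot)\mu_a$ and
$$R_a=\sum_{t\in\mathcal M}f_a(X_t)-\sum_{t=1}^TD_{ta}w_{ta}(X_t)f_a(X_t).$$
On $\mathcal E$,
$$N(\hat V^\pi-V^\pi)=\sum_{t\in\mathcal M}\psi_t+\sum_{t\notin\mathcal M}\sum_aD_{ta}\pi(a|X_t)w_{ta}(X_t)\{Y_t-\mu_a(X_t)\}-\sum_aR_a.\tag{10}$$
The weights are predictable, so the $\psi_t$ are martingale differences. Lemma 2 bounds their variances. We show that the other two terms of (10) are $o_p(\sqrt T)$, one action at a time.

*(i) Sizes of the corrections.* On a cell $S$, put $y_j=\tau^jT\sqrt{P(S)}$. By Lemma 2 and $\eta T\ge1$, $\nu_0$ is a $0$-sum of size $y_0$. Telescoping (5) shows that its representer in $\mathcal H_0$ is $w_{\rm end}/\eta$. Thus
$$\mathbb E|\nu_0|_{0,S}^2\le CP(S)/\eta^2\le Cy_0^2.\tag{11}$$
Apply Lemma 3(a) to $\nu_0$. For each $j\ge1$, apply part (b) to $\rho_{j-1}$ and then part (a) twice. By induction, $\nu_j$ and $\rho_j$ are $j$-sums of size $y_j$, and
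$$\mathbb E|\rho_j|_{j,S}^2\le Cy_j^2/T^2,\qquad \mathbb E|\rho_{j-1}-\nu_j|_{j,S}^2\le Cy_j^2/T^2.\tag{12}$$
Since $J$ is fixed, $y_j\le Cy_0$. Since $J\ge\max(1,\alpha)$ and $(\eta M)^{J/2}\le C/T$, we also have $y_J\le C(h^\alpha+1/T)y_0$.

*(ii) Reward noise in the corrections.* The second term of (10) is a martingale with variance at most $C\sum_{t\notin\mathcal M}\mathbb E\|w_t\|^2$. By (11) and Lemma 3(a), the first correction block contributes at most $C/\eta=o(T)$.

For the other blocks, note that Match is linear in its input and that $\mathcal G$ is known before they start. Repeat the induction from $j=1$, with input $1_{\mathcal G}\rho_0$ and $y_S^2=\mathbb E[1_{\mathcal G}|\rho_0|_{1,S}^2]$ in place of $y_1^2$. These blocks contribute at most $C\eta\sum_Sy_S^2\le C\eta T^2/\ell^4=o(T)$.

*(iii) A product bound.* Suppose that, on every cell, $\lambda$ is a $j$-sum of size $y_0$ with
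$$\mathbb E|\lambda|_{j,S}^2\le CP(S),\qquad \mathbb E\|\dot\lambda-\Pi_j\dot\lambda\|_S\le C(h^\alpha+1/T)y_0.\tag{13}$$
We claim that $\mathbb E|\lambda(f)|=o(\sqrt T)$.

Put $f^\perp=f1_U-\Pi_jf$. Evaluate a Taylor polynomial of $\mu$ at $\tilde x$ and multiply by $\tilde\pi$. This gives an element of $\mathcal H_0$ within $C(h^\beta+1/T)$ of $f$ on $S$. With Lemma 1, it follows that
$$\|f^\perp\|_S\le C(h^\beta+1/T)\sqrt{P(S)},$$
$$\sup_S(f^\perp)^2\le C\{1+MP(S)\}(h^\beta+1/T)^2\le C(\ell h^{2\beta}+1/T).$$
The last step uses Lemma 1(b) below level $I$, and $h^\beta\le1/T$ at level $I$. Now decompose
$$\lambda(f)=\lambda(\Pi_jf)+\langle\dot\lambda-\Pi_j\dot\lambda,f^\perp\rangle+\{\lambda(f^\perp)-\langle\dot\lambda,f^\perp\rangle\}.$$
The first term has expected absolute value at most $C\sum_SP(S)\le C$. For the second, the bound is
$$CT\int_U(h^\alpha+1/T)(h^\beta+1/T)\,dP\le CT\ell^3M^{-\min\{1,(\alpha+\beta)/d\}}+C,$$
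which is $o(\sqrt T)$ by (1). The third term is a martingale with variance at most
$$C\eta\sum_Sy_0^2\sup_S(f^\perp)^2\le CT\ell^3\Big(\ell\int_Uh^{2\beta}dP+1/T\Big).$$
This is $o(T)$ by Lemma 1(c), because $\beta>0$. The claim follows.

*(iv) The imbalance.* Contexts outside $U$ contribute $O_p(T\ell/M)$ to $R$. This is $o_p(\sqrt T)$, since (1) forces $\delta<1/2$. The rest of $R$ equals
$$\sum_{j=1}^J(\rho_{j-1}-\nu_j)(f)+\rho_J(f)\ \text{ on }\mathcal G,\qquad \rho_0(f)\ \text{ off }\mathcal G.$$
For each functional here, step (i) gives the required size and the first bound in (13). We check the second bound.

- **For $\rho_{j-1}-\nu_j$.** We have $\dot\nu_j\in\mathcal H_j$, because its block has $z=1$. On $S$, each $p_t$ is within $C(h^\alpha+1/T)$ of a polynomial in $\tilde x$ of degree at most $k$. Multiplication by such a polynomial maps $\mathcal H_{j-1}$ into $\mathcal H_j$. So $\dot\rho_{j-1}$ is within $C(h^\alpha+1/T)\sum_t\|c_t\|_S$ of $\mathcal H_j$, as required.
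- **For $\rho_J$.** We have $\mathbb E\|\dot\rho_J\|_S\le Cy_J\le C(h^\alpha+1/T)y_0$.
- **For $\rho_0$, when $\alpha\le1$.** Approximating $p_t$ by a constant on $S$ gives the bound with $j=0$.

When $\alpha>1$, the value off $\mathcal G$ does not matter. Indeed, Lemmas 3(b) and 1(c) and Markov's inequality give
$$\Pr(\mathcal G^c)\le C\ell^4\Big(\int_Uh^2dP+\eta M\Big)\to0.$$
Hence $R=o_p(\sqrt T)$. Every bound used is uniform, which proves Part 1.

*(v) The normal limit.* Fix a batch $b$. Stabilization implies $p^{(b)}\ge\epsilon$ almost everywhere. Let $u\in\mathcal H_0$ equal, on each cell, the $P$-average of $1/p^{(b)}$. Dyadic step functions are dense in $L^2(P)$, so (6) gives $\|u-1/p^{(b)}\|\to0$ uniformly on $\mathcal E$.

Sum (7) and (8) over cells and over the main-block rounds of batch $b$, and then average over the pilot. This gives
$$\sum_t\mathbb E\,1_{\mathcal E}\|w_t-u\|^2\le C\Big(\eta^{-1}+T\eta M+\sum_t\mathbb E\,1_{\mathcal E}\|1-p_tu\|^2\Big)=o(T).$$
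Define $\psi_t^\circ$ like $\psi_t$, with $1/p_a^{(b)}$ in place of $w_{ta}$. We have shown that
$$N^{-1}\sum_{t\in\mathcal M}\mathbb E(\psi_t-\psi_t^\circ)^2\to0.\tag{14}$$
Both sequences are martingale differences, so $\psi_t^\circ$ can replace $\psi_t$ in (2). By stabilization, the average conditional variance of $\psi_t^\circ$ converges in probability to $\Omega_\infty$. The bound $|\psi_t^\circ|\le C(1+\sum_a|Y_t(a)|)$ gives Lindeberg's condition. The martingale central limit theorem proves Part 2.

Finally, the weights do not use the rewards, so Part 1 also applies to the constant outcome $1$. If $\sum_a\pi(a|x)\equiv1$, then $\psi_t=0$ for that outcome. The denominator of $\hat V^\pi_{SN}$ is therefore $1+o_p(T^{-1/2})$. ∎

*Proof of Theorem 2.* On $\mathcal E$,
$$\mathbb E[\psi_t^2\mid\mathcal F_{t-1}]=\sum_a\int g_ap_{ta}w_{ta}^2\,dP+\mathbb V[\theta(X)].$$
Fix an action, and let $t'$ be the first round of the window containing $t$. The terms $(p_t-\bar p_t)w_{t'}^2$ sum to zero over each window. Lemma 2(b) and the Cauchy–Schwarz inequality therefore give
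$$\sum_{t\in\mathcal M}\mathbb E\int g(p_t-\bar p_t)w_t^2\,dP=o(T).\tag{15}$$

Next, replace $g$ on each cell by one of its values there. Lemma 2 gives
$$\Big|\sum_{t\in\mathcal M}\mathbb E\int gw_t(1-p_tw_t)\,dP\Big|\le o(T)+CT\sum_SP(S)\big(\sup_Sg-\inf_Sg\big)=o(T).\tag{16}$$
The last step uses (6), almost everywhere continuity and dominated convergence. Equation (3) now follows from (15), (16) and the identity
$$\bar pw^2=1/\bar p-\bar p(w-1/\bar p)^2-2w(1-\bar pw).$$
The event $\mathcal E^c$ contributes $o(1)$, because $\Omega(\bar p_t)$ is bounded.

By convexity, $\sum_{\mathcal M}\Omega(\bar p_t)\le\sum_{\mathcal M}\Omega(p_t)$. Also $T\,\mathbb V[\tilde V^\pi_{DR}]=T^{-1}\sum_{t\le T}\mathbb E\,\Omega(p_t)$ and $N/T\to1$. This gives the first comparison.

The $t$th summands of $\tilde V^\pi$ and $\tilde V^\pi_{DR}$ differ by $\sum_af_a(X_t)\{D_{ta}/p_{ta}(X_t)-1\}$. This difference has mean zero given $(\mathcal F_{t-1},X_t)$ and is uncorrelated with the reward noise. So it can only add variance. ∎

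*Proof of Theorem 3.* The proof accumulates small selection biases over many coordinates, a mechanism also found in adaptive linear models (Lin et al. 2023).

Fix $\alpha'\in(\alpha,d/2)$ and a nonzero smooth bump $b\ge0$ supported inside the unit cube. Divide the cube into $h^{-d}$ subcubes of side $h$, with corners $x_i$. Put $b_i(x)=c_1h^{\alpha'}b((x-x_i)/h)$. For a small $c_1>0$ independent of $h$, every $q_s=1/2+\sum_is_ib_i$ with $s_i\in\{0,1\}$ defines a schedule. Moreover,
$$1/\bar q_s=2-\sum_is_iv_i,\qquad v_i=\frac{2b_i}{1+b_i},\qquad \|v_i\|\asymp h^{\alpha'+d/2}.$$

After the first batch, our algorithm computes $Z_i=T^{-1/2}\sum_{t\le T/2}D_{t1}Y_tv_i(X_t)$. It then runs $q_{\hat s}$, where $\hat s_i=1\{Z_i<0\}$.

Keep $h$ fixed. On the event $\{\hat s=s\}$, the log and the realized policies have the same law as they do on that event under schedule $q_s$. There are finitely many $s$, so (4) holds with $q=q_{\hat s}$. That is,
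$$\sqrt T\,\check V=W_T+\sum_i\max(-Z_i,0)+o_p(1),$$
$$W_T=T^{-1/2}\Big\{\sum_{t\le T/2}2D_{t1}Y_t+\sum_{t>T/2}D_{t1}Y_t/\bar q_{\hat s}(X_t)\Big\}.$$
Here $W_T$ is a sum of martingale differences, with variance at most $4$. The $Z_i$ converge jointly to independent $\mathcal N(0,\|v_i\|^2/4)$ variables. So the limit of $\sum_i\max(-Z_i,0)$ has bounded variance and mean of order $h^{\alpha'-d/2}$. By Chebyshev's inequality, for some $c_2>0$,
$$\liminf_{T\to\infty}\Pr\big(\sqrt T\,\check V>c_2h^{\alpha'-d/2}\big)\ge1-Ch^{d-2\alpha'}.$$
Letting $h=h_T\to0$ slowly enough completes the proof. ∎

*Proof of Theorem 4.* There are $O(\ell^k)$ histogram cubes. Those of mass below $T^{-1/4}$ have total mass $o(1)$.

In each remaining cube, the compensated count of action $a$ and the sum of its reward noise are martingales with variance at most $Cn$. With probability tending to one, all of them are at most $T^{0.6}$ in absolute value. Each count is then at least $\epsilon nT^{-1/4}/2$. Since $\beta>0$, $\hat\mu_a-\mu_a\to_p0$ uniformly on these cubes.

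Boundedness and (6) now give
$$P(U^c)+\sum_SP(S)\sup_S(\hat\mu_a-\mu_a)^2\to_p0.$$
The function $\hat\mu$ depends only on the pilot. So Lemma 2 and the consistency of $\hat V^\pi$ imply $N^{-1}\sum_{\mathcal M}(\hat\psi_t-\psi_t)^2\to_p0$. Hence $\hat\Omega=Q_T+o_p(1)$, where $Q_T=N^{-1}\sum_{\mathcal M}\psi_t^2=O_p(1)$. Part 1 follows from (14) and the martingale law of large numbers for the bounded variables $(\psi_t^\circ)^2$.

For Part 2, put
$$Z=N^{-1/2}\sum_{t\in\mathcal M}\psi_t,\qquad A=N^{-3/2}\sum_{t\in\mathcal M}\mathbb E\big[|\psi_t|^3\mid\mathcal F_{t-1}\big].$$
Bounded rewards, Lemma 2(c) and $\mathbb E\psi_t^2\le C$ give $A=o_p(1)$.

Taylor's theorem gives $e^{x-x^2/2}\le1+x+C|x|^3$ for all real $x$. Conditioning round by round, we obtain for every real $u$
$$\mathbb E\exp\big(uZ-u^2Q_T/2-C|u|^3A\big)\le1.$$
Integrate over $u\sim\mathcal N(0,1/c)$. Because $Z=O_p(1)$ and $A=o_p(1)$, deleting the cubic term changes the integral by $o_p(1)$. Therefore
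$$\sqrt{\frac c{Q_T+c}}\,\exp\frac{Z^2}{2(Q_T+c)}$$
is within $o_p(1)$ of a nonnegative variable with mean at most one. By tightness, this remains true after substituting $\sqrt N(\hat V^\pi-V^\pi)$ for $Z$ and $\hat\Omega$ for $Q_T$.

The interval misses $V^\pi$ exactly when the resulting statistic exceeds $1/\gamma$. By Markov's inequality, this has probability at most $\gamma+o(1)$. All bounds used are uniform. ∎
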